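# TRANSFORMATIONS CONNECTING ADMISSIBLE FUNCTIONAL SIGNATURES WITH THE SAME SYMMETRY GROUP

Claude

*Autonomous unpublished manuscript*

*Two admissible functional signatures on a finite set have the same symmetry group exactly when they are connected by three elementary transformations and their inverses. One of these transformations adds auxiliary points. It is not needed when nonstationary dependencies are nested, but in general it cannot be replaced by first-order rules with a bounded number of variables.*

In the algebraic theory of classification algorithms [1, 2], homogeneity of objects and classes is expressed by a permutation group on the set $S$ of class–object pairs. Homogeneity together with independence is expressed by a functional signature. Each signature determines a group, and we ask when two signatures determine the same one. The product structure of $S$ plays no part, so we call its elements points and put $n=|S|$.

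A *functional signature* $\varphi$ on a finite set $T$ consists of a partition of $T$ into *classes* and, for each $x\in T$, a *tuple* $S_x=(s(x,1),s(x,2),\dots)$ of distinct points. The class of $x$ is denoted by $\lambda(x)$. Points $x,y$ of one class have tuples of equal length, which gives a bijection $t_{xy}\colon s(x,k)\mapsto s(y,k)$. Equalities and inclusions between tuples refer to their underlying sets. The signature is *admissible* [2] if, whenever $\lambda(x)=\lambda(y)$ and $z\in S_x$,

(1) $x\in S_x$;

(2) $t_{xy}(x)=y$;

(3) $\lambda(t_{xy}(z))=\lambda(z)$;

(4) $S_z\subseteq S_x$;

(5) $t_{xy}$ agrees on $S_z$ with $t_{z,t_{xy}(z)}$.

Here (1) is required of every $x$. All signatures below are admissible. The group $\sigma_\varphi$ consists of the permutations $g$ with $\lambda(gx)=\lambda(x)$ and $g(s(x,k))=s(gx,k)$ for all $x,k$. Signatures on $S$ with equal groups are *σ-equivalent*. A point is *stationary* if it is alone in its class.

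Zorin [3] described σ-equivalence for signatures that have no stationary points and satisfy Rudakov's completeness condition

(6) if $S_y\subsetneq S_x$, then $y$ is stationary.

Two such signatures are σ-equivalent precisely when they are connected by reordering tuples (transformation 1 of [3]) and by halving or doubling the tuples of two-point classes (transformations 2a and 2b). These hypotheses force any two tuples to be equal or disjoint. We know of no later extension of this theorem.

Here both hypotheses are removed. Theorem 1 covers all admissible signatures, using $2^{O(n)}$ auxiliary points at intermediate steps. Theorem 2 uses no auxiliary points and covers the hierarchical signatures, which include all those satisfying (6). It contains the theorem of [3]. Theorems 3 and 4 give obstructions to working on $S$ alone in the general case.

Several ideas come from other subjects. The qualitative part of Theorem 1 rests on Krasner's principle [4] that the relations invariant under the automorphisms of a finite structure are definable in it. Applied directly, this principle calls for all $n!$ orderings of $S$. Adding pairs as new points and refining by counting is an idea of Deep Weisfeiler Leman [5]. To avoid the factorial we adapt the decomposition into sections of Goldberg and Corneil [6, 7]. Lemma 7 extends the classical argument that counting determines the orbits of a forest [8]. Theorem 3 uses the Cai–Fürer–Immerman construction [9] and a comparison of supports with orbit sizes in the spirit of [10]. The only outside result assumed in the proofs is the existence of expanders [11].

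**Definition 1.** An *arrow* of $\varphi$ is a map $x\mapsto s(x,k)$ defined on one class. A *$\varphi$-set* is a union of classes. A *$\varphi$-map* is a partial map whose domain is a $\varphi$-set and which is an arrow on each class of its domain. The set of $\varphi$-maps is denoted by $M(\varphi)$.

By (1)–(5), the identity on a class is an arrow, an arrow maps into a single class, and a composition of arrows is an arrow. Two arrows that agree at a point coincide. Hence

(7) $M(\varphi)$ is closed under composition, restriction to $\varphi$-sets, and unions with disjoint domains. Preimages of $\varphi$-sets under $\varphi$-maps are $\varphi$-sets, and so are the sets $\{x:f(x)=h(x)\}$ with $f,h\in M(\varphi)$.

The group $\sigma_\varphi$ consists of the permutations preserving the graphs of all $\varphi$-maps.

**LEMMA 1.** For every family $\mathcal F$ of partial maps of $T$ there is an admissible signature $\langle\mathcal F\rangle$ on $T$ such that:

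1) $\mathcal F\subseteq M(\langle\mathcal F\rangle)$;

2) if $\psi$ is a signature on a set containing $T$ and $\mathcal F\cup\{\mathrm{id}_T\}\subseteq M(\psi)$, then $M(\langle\mathcal F\rangle)\subseteq M(\psi)$;

3) its group consists of the permutations preserving the graphs of the maps in $\mathcal F$.

*Proof.* List the distinct compositions $w_1=\mathrm{id}_T,w_2,\dots,w_p$ of members of $\mathcal F$. Put two points in one class if the same $w_i$ are defined at them and the same equalities $w_i=w_j$ hold at them. Let $S_x$ list the defined values $w_i(x)$ in order, without repetitions.

Then $t_{xy}(w_i(x))=w_i(y)$. Conditions (1) and (2) follow by taking $i=1$. Conditions (3)–(5) follow because the list is closed under composition. The arrows are the restrictions of the $w_i$ to classes, which gives 1) and 3). Assertion 2) follows from (7). Q.E.D.

We now define the transformations of a signature $\varphi$ on $T$.

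**1. Reordering.** Permute the positions in the tuples, in the same way within each class. Two signatures are related by this transformation exactly when they have the same set $M$.

**2. Counting.** Let each of $f,h$ be either a $\varphi$-map or a constant map from a $\varphi$-set to a symbol $*\notin T$. Put
$$Q(x)=\{y\ne x: h(y)=f(x)\},$$
where both values must be defined. Let $\mathcal F$ consist of the identity maps on the level sets of $|Q(x)|$, and the partial map sending $x$ to $y$ when $Q(x)=\{y\}$. Pass to $\langle M(\varphi)\cup\mathcal F\rangle$.

Thus classes are split by the number of solutions of one equation, and a unique solution joins the tuple.

*Example 1.* Take the classes $\{a,b\},\{c,d,e\}$ and the tuples $(a),(b),(c,a),(d,a),(e,b)$. Condition (6) fails. Let $h$ be the arrow $c,d\mapsto a$, $e\mapsto b$. The choice $f=\mathrm{id}$ gives the classes $\{a\},\{b\},\{c,d\},\{e\}$ and adds $e$ to $S_b$. The choice $f=h$ then adds $d$ to $S_c$ and $c$ to $S_d$.

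**3. Product.** For $\varphi$-sets $X,Y$, add to $T$ a new copy of $X\times Y$, with projections $\pi_1,\pi_2$. Pass to $\langle M(\varphi)\cup\{\pi_1,\pi_2\}\rangle$ on the enlarged set.

*Example 2.* Let $X=Y$ be a three-point class with tuples of length one. We obtain a new class of six points with tuples $((x,y),x,y)$ and a new class of three points with tuples $((x,x),x)$.

**Definition 2.** A *chain* is a finite sequence of signatures on sets containing $S$ in which each step is one of these transformations (a *direct* step) or the inverse of one. Its *size* is the largest number of points of a signature in it.

**LEMMA 2.** Signatures on $S$ that are connected by a chain are σ-equivalent.

*Proof.* Transformation 1 does not change the group. Neither does transformation 2, since $\sigma_\varphi$ preserves the adjoined maps. After transformation 3, the group consists of the permutations $g\in\sigma_\varphi$ extended by $(x,y)\mapsto(gx,gy)$. So along the chain $S$ remains invariant, and the group induced on it is constant. Q.E.D.

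Call $\psi$ *saturated* if transformation 2 cannot enlarge $M(\psi)$. Every enlargement increases the number of classes plus the total length of the tuples. On $N$ points this quantity lies between $N+1$ and $N+N^2$, so any signature can be saturated in fewer than $N^2$ steps.

For $f=\mathrm{id}$ we have $Q(x)=h^{-1}(x)\setminus\{x\}$, and the fixed points of a $\psi$-map $h$ form a $\psi$-set. Therefore a saturated signature has the following properties.

(8) For $h\in M(\psi)$, the number $|h^{-1}(x)|$ depends only on the class of $x$. In particular, images of $\psi$-sets are $\psi$-sets, and each arrow maps onto a class.

(9) The inverse of an injective $\psi$-map is a $\psi$-map.

For a permutation group $G$ on $S$, let $M_G$ be the set of partial maps of $S$ with $G$-invariant graph.

**LEMMA 3.** Let $\varphi$ be a signature on $S$ and $G=\sigma_\varphi$. Suppose that $p$ direct steps of types 2 and 3 take $\varphi$ to a signature $\Psi$ on $N$ points with $M_G\subseteq M(\Psi)$. Then a chain of size $N$ with $2p+1$ steps connects $\varphi$ to $\langle M_G\rangle$.

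*Proof.* Let $\varphi=\varphi_0,\dots,\varphi_p=\Psi$ be the given sequence. Starting from $\chi_0=\langle M_G\rangle$, perform the steps with the same $f,h$ or $X,Y$ and the same new points. By Lemma 1 and induction,
$$M(\varphi_i)\subseteq M(\chi_i)\subseteq M(\Psi).$$
The first inclusion makes the next step applicable, and that step adjoins the same maps in both sequences. Finally $M(\chi_p)=M(\Psi)$, so one reordering joins the two sequences. Q.E.D.

**LEMMA 4.** Let $\psi$ be a saturated signature obtained by direct steps, one of which created $A\times P$. Let the $\psi$-maps $p_1,\dots,p_i$ be defined on $P$ and separate its points. A map $\alpha\colon A\to P$ is a $\psi$-map if all the $p_\nu\alpha$ are.

*Proof.* The graph of $\alpha$ in $A\times P$ is given by the equations $p_\nu\alpha\pi_1=p_\nu\pi_2$, so it is a $\psi$-set. Invert $\pi_1$ on this graph by (9), and compose with $\pi_2$. Q.E.D.

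We next construct, for an arbitrary $\varphi$ on $S$, the signature $\Psi$ required in Lemma 3. Stage $j$ of the construction starts with a union of classes $R_j$ and a nonempty set $W_r\subseteq S$ for each $r\in R_j$. To begin, create $R_0=S\times S$ and put $W_r=S$. For $j\ge1$ we shall have $R_j\subseteq R_{j-1}\times S$.

At stage $j$, successively create $R_j\times S$, $R_j\times S^2$ and $R_j\times S^3$. Then create the products of all ordered pairs among the sets $R_j\times S^i$ and, if $j\geq1$, $R_{j-1}\times S^i$, where $0\le i\le3$. Saturate, and call the result $\psi_j$. Write $[r,y]_j$ and $[r,y,z]_j$ for the classes of $(r,y)$ and $(r,y,z)$ in $\psi_j$. We call these classes *colours*.

By Lemma 4, every map between the sets $R_j\times S^i$ that keeps $r$ and permutes, repeats or omits the other coordinates is a $\psi_j$-map. For $j\ge1$ so are the maps
$$((r,x),y)\mapsto(r,y),\qquad ((r,x),y)\mapsto(r,x,y),\qquad ((r,x),y,z)\mapsto(r,y,z).$$
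In particular, the colours of stage $j$ determine those of stage $j-1$.

Regard a subset of $R_j\times S^2$ as a family of binary relations on $S$ indexed by $r$. By (7) and (8), the families that are $\psi_j$-sets are closed under Boolean operations, transposition and composition, and hence under transitive closure. For composition one intersects two preimages in $R_j\times S^3$ and projects.

We define $\psi_j$-sets $E_0\supseteq E_1\supseteq\cdots$, each a family of equivalence relations on the sets $W_r$. Put $E_0=\{(r,y,z):y,z\in W_r\}$. This is a $\psi_j$-set for $j=0$, and the definition of $W_r$ below makes it one for later $j$.

Suppose that $E_i$ has been defined. Its equivalence classes, for a given $r$, are called *$i$-parts*. The colour $[r,y]_j$ divides each $i$-part into *cells*. Property (8) gives:

(10) in $\psi_j$, and in every later saturated signature, the number of points $z$ of the $i$-part of $y$ for which $(r,z)$ lies in a prescribed class depends only on the class of $(r,y)$.

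Let $y,z$ lie in cells $Y,Z$ of one $i$-part, and let $K=[r,y,z]_j$. Then $K\subseteq E_i$, and $K$ determines $[r,y]_j$ and $[r,z]_j$. By (8), $K$ occurs equally often in all rows of $Y\times Z$, and equally often in all columns. These two numbers, as well as $|Y|$ and $|Z|$, depend only on $K$ and $i$.

Call the pair $(y,z)$ *common* if $K$ occupies more than half of $Y\times Z$, and *rare* otherwise. The rare pairs form a symmetric $\psi_j$-set. Let $E_{i+1}$ be its reflexive transitive closure on the sets $W_r$. Two common colours with the same end colours would each occupy more than half of the same row, so they coincide. Therefore

(11) on $E_i\setminus E_{i+1}$, the colour $[r,y,z]_j$ is determined by $[r,y]_j$ and $[r,z]_j$.

The sequence $E_i$ stabilizes. Its final equivalence classes are called *pieces*. Each piece is connected by its own rare pairs.

At stage 0, call every cell of a piece *light*. For $j\ge1$, the set $W_r$ will be a piece of stage $j-1$. A cell $Y'$ of a piece of stage $j$ then lies in a cell $Y$ of that earlier piece, and we call $Y'$ *light* if $|Y'|\le|Y|/2$.

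Number the colours. In each piece with at least two points, select the light cell whose colour comes first; Lemma 5 shows that there is one. Put
$$R_{j+1}=\{(r,x):x\text{ lies in a selected cell for }r\},$$
and let $W_{(r,x)}$ be the piece containing $x$. By (10) at stages $j$ and $j-1$, lightness and selection depend only on colours. So $R_{j+1}$ is a $\psi_j$-set. The condition $y\in W_{(r,x)}$ says that $(r,x,y)$ lies in the final $E_i$, so it defines a $\psi_{j+1}$-set, as required.

**LEMMA 5.** Every piece has a light cell. The construction reaches an empty set $R_j$ with $j\le n$, and $|R_j|\le n^3 8^n$ for all $j$.

*Proof.* 1. Let $j\ge1$ and $r=(r_0,x)\in R_j$. The condition $y=x$ defines a $\psi_j$-set, so $\{x\}$ is a cell of the 0-part $W_r$. All pairs $(x,z)$ are then common, and $\{x\}$ is a piece. Since $|W_r|\ge2$, every piece $W'$ is a proper subset of $W_r$. This bounds the number of stages.

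Some pair $(y,z)$ with $y\in W'$ and $z\in W_r\setminus W'$ was rare in the piece $W_r$ at stage $j-1$. Let $Y$ be the cell of $y$ in that piece, and $Y'$ its cell in $W'$. All points of $Y'$ are separated from $z$ at the same level $i$. By (11), the triples $(r,y',z)$ with $y'\in Y'$ have one colour. Hence all the triples $(r_0,y',z)$ have the rare colour $[r_0,y,z]_{j-1}$. It occupies at most half of a column, so $|Y'|\le|Y|/2$.

2. For $r\in R_j$, let $X_0,\dots,X_{j-1}$ be the selected cells from which its successive coordinates were taken. Put $\Pi(r)=\prod|X_i|$. For $i<i'$, either $X_{i'}\cap X_i=\varnothing$, or $X_{i'}\subseteq X_i$ and $|X_{i'}|\le|X_i|/2$. The $X_i$ with sizes in $[2^a,2^{a+1})$ are therefore disjoint, and there are at most $n/2^a$ of them. Thus
$$\log_2\Pi(r)\le n\sum_{a\ge1}(a+1)2^{-a}=3n.$$

A piece $W'\subseteq W_r$ with selected cell $X$ produces $|X|$ elements of $R_{j+1}$, each with $\Pi=\Pi(r)|X|$. The pieces are disjoint, so $\sum_{r\in R_j}|W_r|/\Pi(r)$ does not increase with $j$. Initially this sum is $n^3$, and each term is at least $8^{-n}$. Q.E.D.

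Let $\Psi$ be the last of the signatures $\psi_j$.

**LEMMA 6.** If $r,r'\in R_j$ lie in one class of $\Psi$, there is a bijection $g\colon W_r\to W_{r'}$ that preserves colours:
$$[r,y,z]_j=[r',gy,gz]_j\qquad(y,z\in W_r).$$

*Proof.* We use downward induction on $j$, starting from the empty $R_j$. For fixed $j$ we prove the following by downward induction on $i$: if $y\in W_r$ and $(r,y),(r',y')$ lie in one $\Psi$-class, then there is a colour-preserving bijection between the $i$-parts of $y$ and $y'$. Note that $[r,y]_j$ and $[r,y,y]_j$ determine each other.

1. Let the parts be pieces. By (10) they have equal size, and the case of one point is immediate. Otherwise take $x$ in the selected cell of the first piece. By (10), the second piece contains an $x'$ with $(r',x')$ in the $\Psi$-class of $(r,x)$. Both belong to $R_{j+1}$. The lemma for $j+1$ gives a bijection between the pieces that preserves the colours of stage $j+1$, and hence those of stage $j$.

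2. Assume the assertion for $i+1$. Say that two $(i+1)$-parts have the same type if some point $(r,z)$ of one and some point $(r',z')$ of the other lie in one $\Psi$-class. By (10), such parts have equally many points in every $\Psi$-class, so this is an equivalence relation. By (10) for $i$, the two given $i$-parts contain equally many $(i+1)$-parts of each type. Match these and take the union of the bijections already obtained. By (11), the union also preserves colours between different $(i+1)$-parts.

3. Given $r,r'$ in one $\Psi$-class, choose $y\in W_r$. By (8), the $\Psi$-class of $(r,y)$ contains some $(r',y')$. Now take $i=0$. Q.E.D.

**THEOREM 1.** Arbitrary admissible signatures $\varphi,\varphi'$ on an $n$-point set are σ-equivalent if and only if they are connected by transformations 1, 2, 3 and their inverses. The chain can be chosen with size $O(n^{13}64^n)$ and with $2^{O(n)}$ steps.

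*Proof.* Sufficiency is Lemma 2. Let $\sigma_\varphi=\sigma_{\varphi'}=G$, and construct $\Psi$ from $\varphi$.

Suppose that $r=(a,b)$ and $r'=(a',b')$ lie in one $\Psi$-class of $R_0$. Lemma 6 gives a colour-preserving permutation $g$ of $S$. The colour $[r,y,z]_0$ determines whether $y=a$, whether $y=b$, and whether $f(y)=z$ for each $f\in M(\varphi)$. Hence $g\in G$ and $gr=r'$.

It follows that every $G$-invariant subset of $R_0$ is a $\Psi$-set. For $f\in M_G$, invert $\pi_1$ on the graph of $f$ and compose with $\pi_2$. This shows that $M_G\subseteq M(\Psi)$. By Lemma 3, $\varphi$ is connected to $\langle M_G\rangle$, and so is $\varphi'$.

There are at most $n$ stages. Each creates a bounded number of products, with at most $(n^68^n)^2$ points each. The total number $N$ of points is therefore $O(n^{13}64^n)$, and the number of steps is $O(nN^2)$. Q.E.D.

We turn to signatures for which transformation 3 is unnecessary.

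**Definition 3.** A signature is *hierarchical* if $S_y\subseteq S_z$ or $S_z\subseteq S_y$ whenever $y$ and $z$ are nonstationary points of one tuple.

Condition (6) implies this, with or without stationary points. Signatures whose tuples have length at most two are also hierarchical. The depth of nesting is not restricted.

Let $\varphi$ be a hierarchical signature on $S$ with group $G$. Saturate it by transformation 2 to obtain $\psi$. The symbols $S_x,t_{xy}$ continue to refer to $\varphi$, while $x\equiv y$ means that $x,y$ lie in one class of $\psi$. Call $D\subseteq S$ *closed* if $S_x\subseteq D$ for all $x\in D$.

Let $Z$ be the set of stationary points of $\psi$. It contains those of $\varphi$ and is closed by (8). If $x\equiv y$, then $t_{xy}$ preserves the classes of $\psi$, because arrows of $\varphi$ restrict to arrows of $\psi$.

For $x\notin Z$ put $B_x=\{y:S_y=S_x\}$. Among the entries of $S_x$ outside $B_x\cup Z$, let $p(x)$ be the first whose tuple has the greatest length. If there are no such entries, put $p(x)=*$, with $S_*=\varnothing$. Definition 3 gives

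(12) $S_x\subseteq B_x\cup S_{p(x)}\cup Z$ and $x\notin S_{p(x)}$.

For $x\equiv y$, the map $t_{xy}$ preserves tuple lengths and membership in $Z$. So on a class $X$ of $\psi$ outside $Z$, the map $p$ is either an arrow or the constant $*$. Put $X_b=\{y\in X:p(y)=b\}$.

An *embedding* is an injective map $g\colon D\to S$, where $D\supseteq Z$ is closed, such that $gx\equiv x$ and $g|_{S_x}=t_{x,gx}$ for all $x\in D$. We set $g(*)=*$.

**LEMMA 7.** Every embedding $g\colon D\to S$ extends to an element of $G$. Moreover, let $z\notin D$, let $X$ be its $\psi$-class, and suppose that $b=p(z)\in D\cup\{*\}$. Then the extension can be chosen to send $z$ to any $z'\in X_{gb}\setminus g(D)$.

*Proof.* The set $g(D)$ is closed, and $g$ commutes with $p$. Given $z,z'$ as stated, $B_z$ misses $D$ and $B_{z'}$ misses $g(D)$. The map $t_{zz'}$ takes $B_z$ onto $B_{z'}$. It agrees with $g$ on $S_z\cap Z$ and, by (5), on $S_b$. By (12) and (5), it extends $g$ to an embedding of $D\cup B_z$.

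If $D\ne S$, a point $z\notin D$ with shortest tuple has $b=p(z)\in D\cup\{*\}$. By (8), $|X_b|=|X_{gb}|$. Also, $g$ maps $X_b\cap D$ bijectively onto $X_{gb}\cap g(D)$. So a suitable $z'$ exists. Repeating the step gives an embedding of $S$, which belongs to $G$. Q.E.D.

**LEMMA 8.** $M(\psi)=M_G$.

*Proof.* 1. We have $\sigma_\psi=G$, so $M(\psi)\subseteq M_G$. If $x\equiv y$, then $t_{xy}\cup\mathrm{id}_Z$ is an embedding. By Lemma 7, the classes of $\psi$ are the orbits of $G$.

2. Let $\widetilde S_x$ be the tuple of $x$ in $\psi$. It contains every $z\in Z$, as is seen from transformation 2 with $f$ constant on $S$ and $h$ constant on $\{z\}$. We claim that it contains every point fixed by the stabilizer $G_x$.

Suppose not, and choose a fixed point $z\notin\widetilde S_x$ with $|S_z|$ least. Let $X$ be its $\psi$-class and $b=p(z)$. If $b\ne*$, then $b$ is fixed by $G_x$ and has a shorter tuple, so $b\in\widetilde S_x$. Hence the closed set $D=S_x\cup S_b\cup Z$ lies in $\widetilde S_x$ and misses $z$. Lemma 7, applied to $\mathrm{id}_D$, gives
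$$X_b\setminus D=\{z\}.$$

The set $X_b$ misses $S_b\cup Z$. Suppose it contains distinct points $z_1,z_2\in S_x$. Their tuples are nested and have equal length, so $z_2\in B_{z_1}$. Then $t_{z_1z}(z_2)$ lies in $X_b\cap B_z$ and differs from $z$. This is impossible, since $B_z$ misses $D$. Two cases remain.

a) $X_b=\{z\}$. Here $b\ne*$, since otherwise $X=\{z\}$ and $z\in Z$. For $f=\mathrm{id}$ and $h=p|_X$ we get $Q(b)=\{z\}$. By saturation, $z\in\widetilde S_b\subseteq\widetilde S_x$.

b) $X_b=\{z,z_1\}$ with $z_1\in S_x$. For $f=h=p|_X$ we get $Q(z_1)=\{z\}$. By saturation, $z\in\widetilde S_{z_1}\subseteq\widetilde S_x$.

Both cases contradict the choice of $z$.

3. If $f\in M_G$ is defined at $x$, then $G_x$ fixes $f(x)$. So $f$ agrees at $x$ with an arrow of $\psi$. Both maps commute with $G$, so they agree on the orbit of $x$, which is its class. Q.E.D.

**THEOREM 2.** Hierarchical admissible signatures on an $n$-point set $S$ are σ-equivalent if and only if they are connected by transformations 1, 2 and their inverses. All intermediate signatures are on $S$, and fewer than $2n^2$ steps suffice.

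*Proof.* Saturate each signature in fewer than $n^2$ steps. If the groups are equal, Lemma 8 shows that the results differ by a reordering. The converse is Lemma 2. Q.E.D.

Let us recover the theorem of [3]. Under its hypotheses, $S_y=S_x$ for all $y\in S_x$, so every arrow has an inverse arrow. For $\varphi$-maps $f,h$, the relation $Q$ is then a union of graphs of arrows, and transformation 2 adds nothing.

For constant $f,h$, the only possible addition is the transposition of a two-point class $\{a,b\}$ with $S_a\cap S_b=\varnothing$. Every point of $S_a\cup S_b$ then acquires this union as its tuple. No class splits, because $t_{ab}\cup t_{ba}$, extended by the identity, lies in $G$. Up to order this is transformation 2b, with inverse 2a, and it preserves both hypotheses. So the chain of Theorem 2 uses only the transformations of [3].

We finally show why the general case is different.

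**Definition 4.** A *$k$-variable step* replaces $\psi$ by $\langle M(\psi)\cup\mathcal F\rangle$, where each partial map in $\mathcal F$ has a graph defined by a first-order formula with at most $k$ variables. The formulas may use equality, the graphs of $\psi$-maps, and the quantifiers "there are exactly $i$". Variables may be reused.

Such steps preserve the group, and transformation 2 is a 3-variable step. With $k=n+2$, one step adjoins all of $M_G$, since a formula can list all points and the maps between them.

We use the following consequence of the theorem of Bollobás [11]. For all large $m$ there is a 16-regular graph $\Gamma$ on $m$ vertices in which at least $4|W|$ edges leave each vertex set $W$ with $|W|\le m/2$.

**THEOREM 3.** Let $n$ be sufficiently large and $m=\lfloor n/2^{20}\rfloor$. There are σ-equivalent admissible signatures on $n$ points, with tuples of length at most three, that have the following property. For any $k\ge3$, every chain connecting them by transformations 1, 3, $k$-variable steps and their inverses has size greater than $2^{m/k}$. If the chain stays on $S$, then $k>m/16$.

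*Proof.* 1. Attach to $\Gamma$ a half-edge $e_0$, incident with just one vertex. Let $L$ be the set of edges together with $e_0$, and $\delta(v)$ the set of members of $L$ incident with $v$. For $u\in V=\mathbb F_2^L$ put $\partial u(v)=\sum_{e\in\delta(v)}u(e)$. Then

(13) $u(e_0)=\sum_v\partial u(v)$.

The signature $\varphi$ has the following classes:

- for each $e\in L$, the points $(e,\varepsilon)$ with $\varepsilon\in\mathbb F_2$;
- for each $v$, the points $(v,a)$, where $a\in\mathbb F_2^{\delta(v)}$ has sum zero;
- for each $v$ and $e\in\delta(v)$, the points $(v,e,a)$, with $a$ as before.

The tuple of $(v,e,a)$ is $((v,e,a),(v,a),(e,a(e)))$. The other tuples have length one. This gives at most $2^{20}m$ points. Add stationary points with tuples of length one to reach $n$. Each class has at most $2^{16}$ points.

A permutation in $\sigma_\varphi$ acts on the points $(e,\varepsilon)$ by adding a vector $u\in V$. The tuples force it to add $u|_{\delta(v)}$ to each $a$, which is possible exactly when $\partial u=0$. So $\sigma_\varphi=G=\ker\partial$. By (13), $G$ fixes $(e_0,0)$. Hence $\varphi$ is σ-equivalent to
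$$\varphi'=\langle M(\varphi)\cup\{\mathrm{id}_{\{(e_0,0)\}}\}\rangle,$$
which has the same tuples as sets.

2. Suppose that a chain from $\varphi$ to $\varphi'$ violates one of the two bounds. Give the point $(x,y)$ created at step $i$ the name $(i,x,y)$. Let $\mathcal U$ be the set of all formal names built in this way from the initial points, now allowing $a$ to have either sum. The group $V$ acts on $\mathcal U$ by addition in the initial points, fixing the added stationary points.

The *support* of $(e,\varepsilon)$ is $\{e\}$. That of $(v,a)$ or $(v,e,a)$ is $\delta(v)$, and that of an added stationary point is empty. The support of a composite name or a sequence of names is the union of the supports of its members. A vector fixes a sequence exactly when it vanishes on the support.

Call a $G$-orbit $O=G\bar x$ of sequences *small* if $|O|\le2^m$. Let $F$ be the support of $\bar x$ without $e_0$, and let $\Gamma-F$ have $c$ components. Since $G$ is the cycle space of $\Gamma$ and the stabilizer is the cycle space of $\Gamma-F$,
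$$|O|=2^{|F|+1-c}.$$
If every component had at most $m/2$ vertices, expansion would give $|F|\ge2m$, and so $|O|\ge2^{m+1}$. Thus for a small orbit, $\Gamma-F$ has a unique component $C$ with more than $m/2$ vertices.

Choose $w\in C$ and $u\in V$ such that $\partial u$ is the indicator of $w$. A path from $e_0$ to $w$ provides such a $u$. Put $O^*=Gu\bar x$. Two choices of $u$ differ by an element of $G$ plus a path in $\Gamma-F$, so $O^*$ is well defined.

We have $|O^*|=|O|$ and $O^{**}=O$. The operation $*$ commutes with permuting, repeating and omitting coordinates, because decreasing the support can only enlarge $C$. Call a set *stable* if it is a union of small orbits and is closed under $*$.

3. Let $T\subseteq\mathcal U$ be finite and stable, and suppose that all orbits in $T^k$ are small. Then $T^k$ is stable. We claim that a $k$-variable formula built from stable graphs on $T$ has a stable set of satisfying assignments in $T^k$.

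For atomic formulas, this holds because $*$ commutes with coordinate maps. Boolean operations preserve stability because $*$ is an involution. For a quantifier, let $P\subseteq T^k$ be stable. A sequence in an orbit $O\subseteq T^{k-1}$ has $\sum|O'|/|O|$ extensions in $P$, the sum being over the orbits $O'\subseteq P$ that project onto $O$. This number is the same for $O^*$, which proves the claim.

Compositions, and the classes constructed in Lemma 1, are definable with three variables. So if the maps in a family $\mathcal F$ on $T$ have stable graphs, then so do all $\langle\mathcal F\rangle$-maps.

4. We show by induction that all $\psi$-maps have stable graphs, for every $\psi$ in the chain. By our supposition, whenever the underlying set $T$ is $G$-invariant, all orbits in $T^k$ are small: either $|T|^k\le2^m$, or $T=S$ and $2^{16k}\le2^m$.

For $\varphi$, take an arrow $f$, a point $x$ in its domain, and the vector $u$ chosen for $x$ in step 2. The support of $f(x)$ lies in that of $x$. If $x$ is $(v,a)$ or $(v,e,a)$, then $v$ is isolated in $\Gamma-F$, so $w\ne v$ and $\partial u(v)=0$. In all cases $ux$ lies in the class of $x$, and $f(ux)=uf(x)$. So the graph of $f$ is stable.

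Reorderings and inverse steps add no maps. Direct $k$-variable steps are covered by step 3. In transformation 3 the set $X\times Y$ is stable, so the graphs of the new projections and the enlarged underlying set are stable. Step 3 applies again.

Consequently the class $\{(e_0,0)\}$ of $\varphi'$ is stable. But (13) gives $\{(e_0,0)\}^*=\{(e_0,1)\}$, a contradiction. Q.E.D.

Thus the size $2^{O(n)}$ in Theorem 1 is optimal up to the constant in the exponent. Tuples of length at most two never require auxiliary points, whereas tuples of length three may require exponentially many. There is also an obstruction that does not depend on the form of the rules.

**THEOREM 4.** Let $\mathcal R$ be any relation between admissible signatures on the same set which, together with transformation 1, generates σ-equivalence on every finite set. Then isomorphism of two finite groups, given by their multiplication tables, can be decided in polynomial time with a bounded number of queries to $\mathcal R$.

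*Proof.* 1. Given groups $H_1,H_2$, take disjoint copies $A_{i1},A_{i2},A_{i3}$ of $H_i\times\{1,2,3\}$, with tuples of length one. Let $C_i$ consist of the triples $c=(a_1,a_2,a_3)$, $a_\nu\in A_{i\nu}$, whose group coordinates satisfy $h_1h_2=h_3$. Give $c$ the tuple $(c,a_1,a_2,a_3)$. Let $\varphi'$ have these eight sets as classes. Let $\varphi$ have the four classes $A_{1\nu}\cup A_{2\nu}$ and $C_1\cup C_2$. Both signatures are admissible.

Each half of the set is connected by arrows. So $\sigma_\varphi\ne\sigma_{\varphi'}$ exactly when some element of $\sigma_\varphi$ exchanges the halves. An isomorphism $H_1\to H_2$ provides such an element.

Conversely, two points of $A_{i\nu}$ have the same group coordinate exactly when they complete the same pairs to triples in $C_i$. An exchange therefore induces bijections $\alpha,\beta,\gamma\colon H_1\to H_2$ with $\alpha(x)\beta(y)=\gamma(xy)$. As in Albert's theorem on isotopy [12], substitution shows that $x\mapsto\alpha(1)^{-1}\gamma(x)\beta(1)^{-1}$ is an isomorphism. Hence $\varphi$ and $\varphi'$ are σ-equivalent exactly when the groups are not isomorphic.

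2. The group $G=\sigma_{\varphi'}$ contains the translations $(h_1,h_2,h_3)\mapsto(uh_1,h_2v,uh_3v)$ in either half. It also contains all permutations of the three copies of a group element in any $A_{i\nu}$. So its orbits are the eight classes.

If $y\notin S_x$, then $S_y\setminus S_x$ contains a point $a$ of some $A_{i\nu}$. At most one of the three copies of $a$ lies in $S_x$. Transposing $a$ with another copy outside $S_x$ fixes $x$ and moves $y$. Hence $G_x$ fixes only the points of $S_x$, and $M_G=M(\varphi')$.

3. Every signature $\chi$ that is σ-equivalent to $\varphi'$ thus satisfies $M(\chi)\subseteq M(\varphi')$. There are eight classes and at most four arrows on each. So the signatures satisfying this inclusion, with all their orderings, form a list of bounded length that can be computed in polynomial time. The list contains $\varphi$. Query $\mathcal R$ on all pairs from the list. The groups are nonisomorphic exactly when $\mathcal R$ and reorderings connect $\varphi$ to $\varphi'$ within it. Q.E.D.

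## LITERATURE CITED

1. Yu. I. Zhuravlev, "An algebraic approach to problems of recognition and classification," Probl. Kibern., No. 33, 5–68 (1978).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Cybernetics, **23**, 528–533 (1987).
3. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108–112 (1991).
4. M. Krasner, "Une généralisation de la notion de corps," J. Math. Pures Appl., **17**, 367–385 (1938).
5. M. Grohe, P. Schweitzer, and D. Wiebking, "Deep Weisfeiler Leman," Proc. ACM–SIAM Symposium on Discrete Algorithms (2021); arXiv:2003.10935.
6. M. K. Goldberg, "A nonfactorial algorithm for testing isomorphism of two graphs," Discrete Appl. Math., **6**, 229–236 (1983).
7. D. G. Corneil and M. K. Goldberg, "A non-factorial algorithm for canonical numbering of a graph," J. Algorithms, **5**, 345–362 (1984).
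8. N. Immerman and E. Lander, "Describing graphs: a first-order approach to graph canonization," in: Complexity Theory Retrospective, Springer, New York (1990), pp. 59–81.
9. J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," Combinatorica, **12**, 389–410 (1992).
10. A. Dawar, D. Richerby, and B. Rossman, "Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs," Ann. Pure Appl. Logic, **152**, 31–50 (2008).
11. B. Bollobás, "The isoperimetric number of random regular graphs," Eur. J. Combin., **9**, 241–244 (1988).
12. A. A. Albert, "Quasigroups. I," Trans. Amer. Math. Soc., **54**, 507–519 (1943).
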